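# The Price of an Unknown Mixing Time for Unbiased Gradient Estimation with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-level Monte Carlo (MLMC) gradient estimator of Dorfman & Levy (2022) reads one trajectory of a Markov chain without knowing its mixing time $\tau$. It caps its batch size, and is therefore biased. We ask whether the bias can be removed, and what not knowing $\tau$ then costs. Consider chains with $n$ states whose mixing time is known within a factor $\Lambda$. We show that the best unbiased estimator has

$$\text{expected samples}\times\text{second moment}\asymp\tau\,\log R\,\log\min\{R,n\},\qquad R=2\Lambda\log n,$$

whenever $\log\Lambda\le n^{1/20}$. Thus the overhead is **(i)** $(\log\log n)^2$ when $\tau$ is known, and **(ii)** $\log^2n$ when $\tau$ is only known to be polynomial in $n$. We give an estimator that knows neither $\tau$ nor $n$ and nearly attains the second bound. We also prove that the capped estimator is optimal for its level of bias.

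## 1 Introduction

Many guarantees for the stochastic optimization problem

$$\min_{w\in\mathcal K}F(w):=\mathbb E_{z\sim\mu}[f(w;z)]\tag{1}$$

use only two facts about the gradient estimate: it is conditionally unbiased, and its second moment is bounded. The sample complexity then scales with the *product* of this second moment and the expected number of samples per estimate.

Unbiasedness is lost when the data come from a Markov chain with stationary distribution $\mu$. Dorfman & Levy (2022) nearly restore it by averaging over a random batch of $2^J$ samples, capped at the horizon $T$. Each dyadic batch size adds a constant to the expected cost and up to order $\tau$ to the second moment. Without the cap, both sums diverge.

In this work we show that an exactly unbiased estimator nevertheless exists, with a product polylogarithmically close to $\tau$. We then determine the optimal product as a function of what is known about $\tau$ (Theorem 2.2). Although the capped estimator suggests that this knowledge matters little, it reduces the optimal overhead exponentially.

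The proofs have three ingredients. A mean-zero correction built from returns to a frequent state makes the MLMC series summable. When $\tau$ is known, reshuffling the observed transitions lets us skip most of the remaining levels. For the lower bounds, we show that an unbiased estimator must on average ignore the beginning of its trajectory, and that this is expensive.

**Table 1.** Estimating a stationary mean from one trajectory.

| Method | Must know | Bias | Samples × second moment |
|---|---|---|---|
| Exact sampling (Propp & Wilson, 1998) | $n$ | $0$ | $O(\text{cover time})$ |
| Capped MLMC (Dorfman & Levy, 2022) | $T$ | $O(\tau/T)$ | $O(\tau\log^2T)$ |
| Theorem 3.3(i) | nothing | $0$ | $O\big(\tau\log n\log(n\tau)(\log\log(4n\tau))^2\big)$ |
| Theorem 3.3(ii) | $n$ | $0$ | $O(\tau\log^2(n\tau))$ |
| Theorem 4.2 | $n,\tau$ | $0$ | $O(\tau(\log\log 4n)^2)$ |

### 1.1 Related Work

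Capped MLMC estimators have since been used for acceleration and variational inequalities (Beznosikov et al., 2023), non-Euclidean problems (Solodkin et al., 2024) and adaptive methods (Godichon-Baggioni et al., 2026). These estimators remain biased.

Debiasing by a randomized telescoping sum was developed by McLeish (2011) and Rhee & Glynn (2015). Atchadé & Jacob (2024) note that ergodic averages converge too slowly for it to work well. Unbiased estimators for Markov chains therefore usually simulate coupled chains (Glynn & Rhee, 2014; Jacob et al., 2020), which an observer of a data stream cannot do.

Two earlier approaches apply to a single trajectory. Blanchet & Glynn (2015) debias the regenerative ratio estimator, and our correction is inspired by theirs. Their estimator waits for a return to a fixed state, which takes $n$ steps on average when $\mu$ is uniform. Exact sampling from an unknown chain (Asmussen et al., 1992; Lovász & Winkler, 1995; Propp & Wilson, 1998) is possible in time proportional to the cover time, which is at least $n-1$. We know of no earlier single-trajectory bound that is sublinear in $n$, and of no lower bound for an unknown mixing time.

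## 2 Background

### 2.1 Markov Chains and Mixing Time

Let $z_0,z_1,\dots$ be an ergodic (irreducible and aperiodic) chain with transition matrix $P$ on a set $\Omega$ of at most $n\ge2$ states. Define

$$d_{\rm mix}(t)=\max_zD_{\rm TV}(P^t(z,\cdot),\mu),\qquad\tau=\min\{t\ge1:d_{\rm mix}(t)\le1/4\}.$$

Then $d_{\rm mix}(t)\le2^{-\lfloor t/\tau\rfloor}$ (Levin & Peres, 2017).

### 2.2 Notations and Assumptions

We write $\log$ for the base-2 logarithm and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, where $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

The target is $\mu(h)=\mathbb E_{z\sim\mu}h(z)$, where $h:\Omega\to\mathbb R^d$ satisfies $\|h(z)\|\le1$. An *estimator* is given $h$ and an arbitrary start $z_0$. It reads $z_1,\dots,z_N$ for a randomized stopping time $N\ge0$ and returns $H$. It can tell whether two observed states are equal, but it cannot restart the chain. We count samples, not arithmetic. The lower bounds hold even if the estimator knows $\Omega$.

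**Definition 2.1.** Let $\tau_0,\Lambda\ge1$ be integers. The *optimal overhead* $\rho^*(n,\tau_0,\Lambda)$ is the infimum of $CW$ over estimators that satisfy

$$\mathbb EH=\mu(h),\qquad\mathbb EN\le C,\qquad\mathbb E\|H\|^2\le W\max\{\tau_0,\tau\}\tag{2}$$

for every $h$, every start, and every ergodic chain with at most $n$ states and $\tau\le\Lambda\tau_0$.

The case $\Lambda=1$ is that of a known mixing time.

**Theorem 2.2.** *Let $R=2\Lambda\log n$. If $\log\Lambda\le n^{1/20}$, then*

$$\rho^*(n,\tau_0,\Lambda)\asymp\log R\cdot\log\min\{R,n\}.$$

*The upper bound holds for every $\Lambda$.*

Sections 3 and 4 prove the upper bound, and Section 5 proves the lower bound.

## 3 REM: Combining Regeneration with Multi-level Monte Carlo

**Randomized levels.** We use the single-term estimator of Rhee & Glynn (2015).

**Lemma 3.1.** *Let $Y_j$ be computable from the first $b_j\ge1$ samples, and let $a_j>0$ satisfy $\sum_ja_j\le1$. With probability $a_j/b_j$, return $H=b_jY_j/a_j$. With the remaining probability, return $0$ without reading anything. Then*

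$$\mathbb EN\le1,\qquad\mathbb E\|H\|^2=\sum_j\frac{b_j\,\mathbb E\|Y_j\|^2}{a_j}.$$

*If this sum is finite, then $\mathbb EH=\sum_j\mathbb EY_j$.*

*Proof.* Condition on the chosen index, which is independent of the chain. ∎

**Regenerative correction.** For $b\ge1$, let $A_b=\frac1b\sum_{t=b+1}^{2b}h(z_t)$. We subtract from $A_{2b}-A_b$ a mean-zero quantity that nearly equals it.

Let $x$ be the most frequent state among $z_1,\dots,z_b$, and let $k\ge b/n$ be its count. Let $\sigma_0$ be the first time $t\ge b$ with $z_t=x$. For $i=1,2,3$, let $\sigma_i$ be the time of the $ik$-th visit to $x$ after $\sigma_0$. Put $L_i=\sigma_i-\sigma_{i-1}$, and let $U_i$ be the average of $h(z_t)$ over $(\sigma_{i-1},\sigma_i]$.

Let $\mathcal E$ be the event that $\sigma_0\le2b$ and $L_1,L_2,L_3\in[b/2,2b]$. Define

$$\Delta_b=A_{2b}-A_b-\mathbf 1_{\mathcal E}\Big(\frac{U_2+U_3}2-U_1\Big).\tag{3}$$

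This is computable from the first $8b$ samples.

**Lemma 3.2.** *We have $\mathbb E\Delta_b=\mathbb E[A_{2b}-A_b]$, and*

$$b\,\mathbb E\|\Delta_b\|^2\lesssim\tau\min\Big\{\frac b\tau,\;1,\;\Big(\frac{n^2\tau}b\Big)^{1/4}\Big\}.$$

The proof is in Appendix B. The lemma says that only the $O(\log n)$ dyadic batch sizes between $\tau$ and $n^2\tau$ contribute substantially.

> **Algorithm 1: REM (REgenerative MLMC)**
>
> **Input:** weights $a_0,a_1,\dots>0$ with sum at most $1$.
>
> 1. Choose $j\ge0$ with probability $a_j2^{-j-2}$. With the remaining probability, return $0$.
> 2. Read $2^{j+2}$ samples. Set $Y_j=A_1$ if $j=0$, and $Y_j=\Delta_{2^{j-1}}$ otherwise.
> 3. **Return** $2^{j+2}Y_j/a_j$.

**Theorem 3.3.** *With either choice of weights below, REM is unbiased and has $\mathbb EN\le1$ on every finite ergodic chain.*

*(i) If $a_j=\frac1{2(j+2)\log^2(j+2)}$, then $\mathbb E\|H\|^2\lesssim\tau\log n\,\log(n\tau)\,(\log\log(4n\tau))^2$.*

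*(ii) If $a_j=\frac L{(L+j)(L+j+1)}$ with $L\ge1$, then $\mathbb E\|H\|^2\lesssim\tau\log n\,(L+\log(n\tau))^2/L$. For $L=\log n$, this is $O(\tau\log^2(n\tau))$.*

*Proof.* By Lemmas 3.1 and 3.2,

$$\mathbb E\|H\|^2\lesssim\tau\sum_j\frac{v_j}{a_j},\qquad v_j=\min\{2^j/\tau,\,1,\,(n^2\tau/2^j)^{1/4}\}.$$

Let $j^*=\lceil\log(n^2\tau)\rceil$. Then $\sum_{j\le j^*}v_j\lesssim\log n$ and $v_{j^*+i}\le2^{-i/4}$. Both weight sequences decrease and satisfy $a_{j^*}/a_{j^*+i}\lesssim(1+i)^3$. Hence $\mathbb E\|H\|^2\lesssim\tau\log n/a_{j^*}$, which gives both bounds. Finally, $\sum_{i\le j}\mathbb EY_i=\mathbb EA_{2^j}\to\mu(h)$. ∎

## 4 Extension to Approximately Known Mixing Times

After $O(\tau\log n)$ steps, the bias is already polynomially small in $n$. We estimate this remainder directly, using the classical fact that paths with the same start and transition counts are equally likely (Diaconis & Freedman, 1980).

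For a path $y_0,\dots,y_K$, let $\mathcal C$ record its start, its transition counts, and the last transition out of each state. Given $\mathcal C$, the path is uniform among all paths with this record. Conditional expectations given $\mathcal C$ can therefore be computed without knowing the chain.

**Lemma 4.1.** *Let $(y_t)$ be an ergodic chain with at most $n$ states and mixing time $1$. If $m\le u,v\le M\le K/2$, then*

$$\big\|\mathbb E[h(y_u)-h(y_v)\mid\mathcal C]\big\|_2\lesssim\frac{n^3M^2}K+2^{-m/5}.$$

The first term decays as $1/K$, faster than the Monte Carlo rate $1/\sqrt K$. The lemma needs no lower bound on the stationary probabilities. Its proof is in Appendix C.

**Theorem 4.2.** *For all $n,\tau_0,\Lambda$, we have $\rho^*\lesssim\log R\cdot\log\min\{R,n\}$.*

*Proof.* The chain $(z_{\tau_0t})_t$ has mixing time $\lceil\tau/\tau_0\rceil$, which is at most $\Lambda$ and at most $2\max\{\tau_0,\tau\}/\tau_0$. Each of its steps costs $\tau_0$ samples. So we may assume $\tau_0=1$.

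If $\Lambda>n$, apply Theorem 3.3(ii) with $L=\log\Lambda$.

If $\Lambda\le n$, then $R\le n^3$, and it suffices to prove $\rho^*\lesssim\log^2R$. Choose powers of two

$$s\in[\Lambda,2\Lambda),\qquad m\in[50\log n,100\log n),\qquad m'\in[n^2m,2n^2m).$$

Set $M=2m'\lesssim n^3$ and $K=n^7M^4\lesssim n^{19}$.

For $r=1,\dots,s$, the chain $y^r_t=z_{r+st}$ has mixing time $1$. The difference $A_{sm'}-A_{sm}$ is an average of terms $h(y^r_u)-h(y^r_v)$ with $m\le u,v\le M$. Replace each term by its conditional expectation given the record of $y^r_0,\dots,y^r_K$, and call the result $\Phi$. Then $\Phi$ uses $s(K+1)$ samples, and $\mathbb E\Phi=\mathbb E[A_{sm'}-A_{sm}]$. By Lemma 4.1,

$$s(K+1)\,\mathbb E\|\Phi\|^2\lesssim\Lambda\Big(\frac{n^6M^4}K+Kn^{-20}\Big)\lesssim\frac\Lambda n\le1.$$

Apply Lemma 3.1 to three groups of terms, each with total weight $1/3$:

- The $J=1+\log(sm)$ terms $A_1,\Delta_1,\Delta_2,\Delta_4,\dots,\Delta_{sm/2}$ receive equal weights. They contribute $O(J^2\tau)$ to the second moment.
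- The term $\Phi$ contributes $O(1)$.
- The terms $\Delta_{2^ism'}$, $i\ge0$, receive weights proportional to $2^{-i/8}$. Since $sm'\ge n^2\tau$, they contribute $O(\tau\sum_i2^{i/8-i/4})=O(\tau)$.

The expectations telescope to $\mu(h)$, and $J\lesssim\log R$. ∎

## 5 Lower Bounds

### 5.1 A Family of Hard Chains

Fix integers $\ell$ and $1\le\lambda\le\ell^{1/20}$, and put

$$q=4^{-1/\lambda},\qquad m=\lfloor\lambda\log\ell/20\rfloor.$$

Note that $q^{-m}\le\ell^{1/10}$ and $\lambda(1-q)\ge3/4$.

The state space is $\Omega_\ell=\{\pm1\}\times\{1,\dots,\ell\}$, the function $h$ is the first coordinate, and the start $x_0$ is fixed. For $\theta\in(-1,1)$, let $\nu_\theta$ give mass $(1\pm\theta)/(2\ell)$ to each state $(\pm1,i)$.

Given distinct states $x_0,x_1,\dots,x_k$ with $0\le k\le m$, define the chain $Q_{\theta,x_{1:k}}$ as follows. From $x_i$ with $i<k$, it makes a *forced* move to $x_{i+1}$ with probability $q$. Every other move is a *fresh* draw from $\nu_\theta$. Let $\mathcal Q$ be the family of these chains. The case $k=0$ is the i.i.d. chain $Q_\theta$. We write $\bar{\mathbb E}$ for expectation under $Q_\theta$ with $\theta$ uniform on $(-1,1)$.

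**Lemma 5.1.** *Let $\ell$ exceed an absolute constant. Suppose that on every chain in $\mathcal Q$, an estimator has bias at most $\ell^{-1/2}$, $\mathbb EN\le c$ and $\mathbb EH^2\le V$, where $cV\le\ell^{1/5}$. Then*

$$\bar{\mathbb E}[H^2]\cdot\bar{\mathbb E}[\min\{N,m\}]\ge\tfrac14\ln^2m.$$

*Proof Sketch.* Almost any $m$ initial samples could be a run of forced moves. So the conditional mean of $H$ given these samples must be close to $\theta$. This forces $H$ to have covariance of order $\ln m$ with the sum of the first $m$ prediction errors. Only the observed errors contribute to this covariance, and the Cauchy–Schwarz inequality gives the claim. The full proof is in Appendix D. □

To *slow down* $Q$ by a factor $s\ge1$, let each time step be a *tick* with probability $1/s$, and move according to $Q$ only at ticks. An estimator for the slowed chain gives an estimator for $Q$, which treats the tick coins as internal randomness. By Wald's identity, its expected number of samples is smaller by the factor $s$.

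### 5.2 Proof of the Lower Bound in Theorem 2.2

Fix an estimator satisfying (2), and let $\rho=CW$. In the first two cases, $n$ exceeds an absolute constant.

**Case 1: $\Lambda\le n^3$.** We may assume $\rho\le\log^2R$. Take $\ell=\lfloor n/2\rfloor$ and $\lambda=\min\{\Lambda,\lfloor\ell^{1/20}\rfloor\}$. Slow down each $Q\in\mathcal Q$ by $s=\max\{1,\tau_0/2\}$.

Every row of the slowed chain dominates $\frac{1-q}s\nu_\theta$, so

$$d_{\rm mix}(t)\le\big(1-(1-q)/s\big)^t.\tag{4}$$

At $t=\lambda\tau_0$, this is at most $q^\lambda=1/4$ if $s=1$, and at most $e^{-3/2}<1/4$ otherwise. Hence $\tau\le\lambda\tau_0$. For $Q_\theta$, (4) holds with $q=0$, so $\tau\le\tau_0$.

Lemma 5.1 applies with $c=2C/\tau_0$ and $V=W\lambda\tau_0$, because $cV=2\lambda\rho\le\ell^{1/5}$. Since $\bar{\mathbb E}H^2\le W\tau_0$, it gives $2\rho\ge\frac14\ln^2m\gtrsim\log^2R$.

**Case 2: $\Lambda>n^3$.** We may assume $\rho\le\log n\log\Lambda$. We make the estimator pay for Lemma 5.1 at many time scales along one trajectory.

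*Transient states.* Let $P$ have a unique stationary distribution and satisfy $d_{\rm mix}(t)<1/4$ for some $\tau_0\le t\le\Lambda\tau_0$. We claim that (2) holds for $P$ with second moment at most $Wt$, even if $P$ has transient states.

To see this, replace each move, with probability $\eta$, by a jump to a uniform state. For small $\eta$, the new chain is ergodic with mixing time at most $t$, and its stationary distribution tends to that of $P$. The two laws of $(H,N)$ differ by at most $\eta C$ in total variation. As $\eta\to0$, the moment bounds pass to the limit by Fatou's lemma. So does unbiasedness, since the second moments are bounded.

*The staged chains.* Set

$$I=\lfloor\log\Lambda/\log n\rfloor-1,\qquad\ell=\lfloor\sqrt n\rfloor,\qquad\lambda=\lfloor\ell^{1/20}\rfloor,\qquad s_i=\tau_0n^i.$$

The state space consists of $I$ copies of $\Omega_\ell$, called stages, and has $2\ell I\le n$ states. The chain starts at $x_0$ in stage $1$. For $i\le I$, parameters $\theta_1,\dots,\theta_{i-1}$ and $Q\in\mathcal Q$, define $P_i(Q)$ as follows.

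- In stage $k<i$, ticks have probability $1/s_k$. At a tick, the chain exits to $x_0$ in stage $k+1$ with probability $1/m$. Otherwise it draws from $\nu_{\theta_k}$.
- In stage $i$, it follows $Q$ slowed down by $s_i$.
- From any later stage, it jumps to the start.

From any state, the expected time to reach stage $i$ is at most $1+m\sum_{k<i}s_k\le s_i$. Markov's inequality and (4) give

$$d_{\rm mix}(14\lambda s_i)\le\tfrac1{10}+e^{-3}<\tfrac14.$$

For $Q=Q_\theta$, the same bound holds at time $14s_i$. Also $14\lambda s_i\le\tau_0n^{I+1}\le\Lambda\tau_0$.

*The cost of one stage.* Draw $\theta_1,\theta_2,\dots$ independently and uniformly. Simulating the earlier stages internally turns our estimator into an unbiased estimator for $\mathcal Q$. Let $N_i$ be the number of $Q$-moves it reads.

Lemma 5.1 applies with $c=C/s_i$ and $V=14\lambda s_iW$, since $cV=14\lambda\rho\le14n^{3/40}\log n\le\ell^{1/5}$. Therefore

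$$14s_iW\cdot\bar{\mathbb E}[\min\{N_i,m\}]\ge\tfrac14\ln^2m.\tag{5}$$

*Adding the costs.* Now run the estimator on $P_I(Q_{\theta_I})$, and let $t\le m$. With probability at least $(1-1/m)^{m-1}\ge1/e$, none of the first $t-1$ ticks of stage $i$ is an exit. Given this, the trajectory before the $t$-th tick of stage $i$ has the same law as under $P_i(Q_{\theta_i})$. So this tick is read with probability at least $\bar{\mathbb P}(N_i\ge t)/e$.

By Wald's identity, the expected number of steps read from stage $i$ is at least $s_i\bar{\mathbb E}[\min\{N_i,m\}]/e$. These expectations sum to at most $C$. Summing (5) over $i$ gives

$$14e\,\rho\ge\tfrac14I\ln^2m\gtrsim\log\Lambda\log n.$$

**Case 3: $n$ is bounded.** Then $R$ is bounded, and we need only $\rho\gtrsim1$. Slow down $Q_\theta$ as in Case 1, with $\ell=1$. The posterior mean $\hat\theta_t=\frac1{t+2}\sum_{i=1}^th(y_i)$ is a martingale whose increments have conditional variance at most $1/9$. Hence

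$$\tfrac13=\bar{\mathbb E}\theta^2=\bar{\mathbb E}[H\theta]=\bar{\mathbb E}[H\hat\theta_N]\le\tfrac13\big(\bar{\mathbb E}H^2\cdot\bar{\mathbb E}N\big)^{1/2}\le\tfrac13\sqrt{2\rho}.\qquad∎$$

### 5.3 Optimality of the Capped Estimator

The estimator of Dorfman & Levy (2022) has expected cost $O(\log T)$. By Lemma A.1 below, its second moment is $O(\tau\log T)$ and its bias is at most $\min\{2,8\tau/T\}\le4\sqrt{\tau/T}$. No estimator with this bias has a smaller product.

**Corollary 5.2.** *Let $T$ exceed an absolute constant. Suppose that on every finite ergodic chain, an estimator has bias at most $4\sqrt{\tau/T}$, $\mathbb EN\le C$ and $\mathbb E\|H\|^2\le W\tau$. Then $CW\gtrsim\log^2T$.*

*Proof.* We may assume $CW\le\log^2T$. Take $\ell=\lfloor\sqrt T\rfloor$ and $\lambda=\lfloor\ell^{1/20}\rfloor$. Chains in $\mathcal Q$ have $\tau\le\lambda$, so the bias is at most $\ell^{-1/2}$. Apply Lemma 5.1 with $c=C$ and $V=W\lambda$, and note that $Q_\theta$ has $\tau=1$. ∎

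## 6 Application to Stochastic Optimization

Assume $\|\nabla f(w;z)\|\le G$. At iteration $t$, run REM from the current state of the chain with $h=\nabla f(w_t;\cdot)/G$, and set $g_t=GH$. Use the weights of Theorem 3.3(ii) with $L=\log n$.

**Corollary 6.1.** *Given the past, $g_t$ has mean $\nabla F(w_t)$, second moment $O(G^2\tau\log^2(n\tau))$, and expected cost at most one sample. Suppose $F$ is convex and $\mathcal K$ is closed and convex with diameter $D$. Then the average iterate of projected AdaGrad-Norm satisfies, for every $T$,*

$$\mathbb EF(\bar w_T)-F(w^*)\lesssim GD\log(n\tau)\sqrt{\tau/T}.$$

*Proof.* The first claim follows from the strong Markov property, because Theorem 3.3 holds from every start. With steps $\eta_t=D/(2\sum_{k\le t}\|g_k\|^2)^{1/2}$, AdaGrad-Norm satisfies

$$\sum_{t\le T}g_t^\top(w_t-w^*)\le D\Big(2\sum_{t\le T}\|g_t\|^2\Big)^{1/2}$$

(Dorfman & Levy, 2022, Lemma 3.2). Take expectations and use convexity. ∎

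Any other guarantee that uses only conditional unbiasedness and a second-moment bound transfers to Markovian data in the same way.

## 7 Conclusion

One trajectory of an unknown finite chain suffices for unbiased gradients, and the optimal overhead depends sharply on what is known about the mixing time. Our lower bounds concern gradient estimators. They do not exclude optimization methods that tolerate bias and have fewer logarithmic factors (see, e.g., Biyikoglu & Srikant, 2026). We have not determined the overhead for reversible chains, or when $\log\Lambda>n^{1/20}$.

## A Partial Sums of Markovian Samples

Let $\xi=h-\mu(h)$ and $S_t=\sum_{i=1}^t\xi(z_i)$. The next lemma follows from the standard Poisson-equation decomposition.

**Lemma A.1.** *From every start, $\|\mathbb ES_t\|\le4\tau$ and $\big\|\max_{u\le t}\|S_u\|\big\|_4\lesssim\sqrt{\tau t}$.*

*Proof.* We have $\|P^k\xi(z)\|\le2d_{\rm mix}(k)$, and these bounds sum to at most $4\tau$. This proves the first claim. It also shows that $\varphi=\sum_{k\ge1}P^k\xi$ has norm at most $4\tau$.

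The second claim is trivial for $t\le\tau$. Otherwise, consider the martingale $M_u=S_u+\varphi(z_u)-\varphi(z_0)$. The sequence $(M_{k\tau})_k$ has increments of norm at most $10\tau$, and $\|S_u\|\le\|M_{\tau\lfloor u/\tau\rfloor}\|+10\tau$.

Pinelis (1994, Theorem 3.5) shows that a Hilbert-space martingale started at $0$, with $K$ increments of norm at most $\beta$, reaches norm $r$ with probability at most $2e^{-r^2/(2K\beta^2)}$. Integrate this bound with $K=\lfloor t/\tau\rfloor$ and $\beta=10\tau$. ∎

## B Proof of Lemma 3.2

**The mean.** Given the trajectory up to $\sigma_0$, the three segments are i.i.d., since each consists of $k$ excursions from $x$. The event $\mathcal E$ is symmetric in them. So the correction in (3) has mean zero.

**The first two bounds.** Clearly $\|\Delta_b\|\le4$. Let $S^*=\max_{t\le8b}\|S_t\|$. Every average that contributes to (3) is over an interval of length at least $b/2$ within $[1,8b]$. Hence $\|\Delta_b\|\lesssim S^*/b$, and Lemma A.1 gives

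$$\|\Delta_b\|_4\lesssim\sqrt{\tau/b}.\tag{6}$$

**The third bound.** Let $\epsilon=(n^2\tau/b)^{1/4}$. By (6), we may assume $\epsilon\le1/10$. Put $r=\lceil\epsilon b\rceil$, so that $1000n\le r\le2\epsilon b\le b/5$. Define

$$\mathcal A=\{|\sigma_i-(i+1)b|\le r\text{ for }i=0,1,2,3\}\subseteq\mathcal E.$$

Let $V_y(t)$ count the visits to $y$ during $[1,t]$, and let $\Gamma=\max_y\max_{t\le8b}|V_y(t)-t\mu(y)|$. Lemma A.1, applied to the indicator vector of the state, gives $\mathbb E\Gamma^2\lesssim\tau b$.

Suppose $\Gamma\le r/(100n)$. Then $\mu(x)\ge(k-\Gamma)/b\ge1/(2n)$, so $r\mu(x)>5\Gamma+1$. Since $V_x(b)=k$ and $V_x(\sigma_i)-(i+1)k\in\{0,1\}$, we have

$$|V_x(\sigma_i)-(i+1)b\mu(x)|\le4\Gamma+1.$$

It follows that $V_x((i+1)b-r)<V_x(\sigma_i)<V_x((i+1)b+r)$, so $\mathcal A$ holds. By Markov's inequality, $\mathbb P(\mathcal A^c)\lesssim n^2\tau b/r^2\le\epsilon^2$. Together with (6) and Cauchy–Schwarz, this gives

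$$\mathbb E[\|\Delta_b\|^2\mathbf 1_{\mathcal A^c}]\lesssim\epsilon\tau/b.$$

Now let $\bar U_i$ be the average of $h(z_t)$ over $(ib,(i+1)b]$, so that $A_{2b}-A_b=(\bar U_2+\bar U_3)/2-\bar U_1$. Define

$$\omega=\max_{1\le i\le4}\ \max_{|t-ib|\le r}\|S_t-S_{ib}\|.$$

Lemma A.1, applied from the times $ib-r$, gives $\mathbb E\omega^2\lesssim\tau r$. On $\mathcal A$,

$$\|U_i-\bar U_i\|\le\frac{2\omega}b+2S^*\Big|\frac1{L_i}-\frac1b\Big|\le\frac{2\omega}b+\frac{8rS^*}{b^2}.$$

Therefore $\mathbb E[\|\Delta_b\|^2\mathbf 1_{\mathcal A}]\lesssim\tau r/b^2+\tau r^2/b^3\lesssim\epsilon\tau/b$. ∎

## C Proof of Lemma 4.1

**The conditional law.** We use the standard shuffling description of Eulerian paths (see Kandel et al., 1996). For each state, list its successors along the path in order. Permute each list arbitrarily, keeping its last entry fixed, and walk from $y_0$ by reading the lists.

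This walk uses every entry. Indeed, by counting degrees, it can only halt at $y_K$, after exhausting that state's list. The unused transitions then have equal in-degree and out-degree at every state. If a state has an unused entry, its last entry is unused, so the target of that entry also has an unused entry. Following last entries leads to $y_K$, a contradiction.

Thus, given $\mathcal C$, the path is obtained from independent uniform permutations. Equivalently, at each state it draws without replacement from all entries but the last, until these run out.

**A heavy start.** Call $x$ *heavy* if $\mu(x)\ge1/(4n)$, and suppose that $y_0=x$ is heavy. Let $K_a$ count the visits to $a$ at times $0,\dots,K$. Close the path with an extra transition $y_K\to x$, and let $\hat P$ be the empirical transition matrix of this cycle. The measure $(K_a)$ is invariant for $\hat P$, so

$$\hat P^t(x,a)\le K_a/K_x\quad\text{for all }t,a.\tag{7}$$

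Consider one of the first $M$ steps, taken from a state $a$ with $K_a>M+1$. The conditional walk draws uniformly from the $K_a$ transitions of the cycle out of $a$, with at most $M+1$ of them removed. Its step is therefore within $(M+1)/K_a$ of $\hat P(a,\cdot)$ in total variation. This bound is trivial if $K_a\le M+1$. By (7), the conditional walk and the $\hat P$-chain can be coupled for $M$ steps with failure probability at most $nM(M+1)/K_x$.

Call a visited state $a$ *bad* if $D_{\rm TV}(\hat P(a,\cdot),\mu)>3/8$, and let $Z=\sum_{a\text{ bad}}K_a$. Obtain $\tilde P$ from $\hat P$ by using the row $\mu$ at bad and unvisited states. By (7), the two chains agree for $M$ steps except with probability $MZ/K_x$. Any two rows of $\tilde P$ are within $3/4$ of each other, so $D_{\rm TV}(\tilde P^u(x,\cdot),\tilde P^v(x,\cdot))\le(3/4)^m$. Hence

$$\big\|\mathbb E[h(y_u)-h(y_v)\mid\mathcal C]\big\|\le2(3/4)^m+\frac{4M\big(n(M+1)+Z\big)}{K_x}.\tag{8}$$

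To bound $Z$, note that the successors of $a$ along the infinite trajectory are i.i.d. with law $P(a,\cdot)$, which is within $1/4$ of $\mu$. Let $B_a$ be the last $k$ for which the empirical law of the first $k$ successors is more than $1/16$ from $P(a,\cdot)$, or $0$ if there is none. For each $k$, Hoeffding's inequality bounds the probability of this event by $2^ne^{-k/128}$. So $\|B_a\|_2\lesssim n$.

The row $\hat P(a,\cdot)$ is within $1/K_a$ of the empirical law of the first $K_a$ successors. A bad state therefore has $K_a\le\max\{16,B_a\}$, and $\|Z\|_2\lesssim n^2$.

Lemma A.1 gives $\mathbb P(K_x<K/(8n))\lesssim n^4/K^2$. Use the trivial bound $2$ on this event, and (8) on its complement. The resulting $L^2$ bound is $O((3/4)^m+n^3M^2/K)$.

**An arbitrary start.** Heavy states have total stationary mass at least $3/4$, so each step reaches one with probability at least $1/2$. Let $\sigma$ be the smaller of $\lfloor m/2\rfloor$ and the first time at a heavy state.

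The record $\mathcal C$ is determined by $(\sigma,y_0,\dots,y_\sigma)$ together with the record of $y_\sigma,\dots,y_K$. By Jensen's inequality, it suffices to bound the conditional expectation given this finer information. If $y_\sigma$ is heavy, the strong Markov property and the previous case give $O((3/4)^{m/2}+n^3M^2/K)$. The remaining event has probability at most $2^{-\lfloor m/2\rfloor}$, and contributes $O(2^{-m/4})$. Both exponential terms are $O(2^{-m/5})$. ∎

## D Proof of Lemma 5.1

For large $\ell$, we have $m\le\ell^{0.06}$. Let $H^\circ$ be $H$ clipped to $[-B,B]$, where $B=\sqrt\ell/c$. On every chain in $\mathcal Q$,

$$|\mathbb EH-\mathbb EH^\circ|\le V/B\le\ell^{-0.3}.$$

For a sequence $x_{1:m}$, write $\psi_k=\mathbb E_{Q_\theta}[H^\circ\mid y_{1:k}=x_{1:k}]$.

**Step 1: The first $m$ samples barely move the mean.** Suppose $x_0,\dots,x_m$ are distinct, and consider $Q_{\theta,x_{1:k}}$. Its stationary distribution satisfies $\mu(x_0)\le1/\ell$ and $\mu(x_i)\le1/\ell+\mu(x_{i-1})$. Its rows equal $\nu_\theta$ outside $\{x_0,\dots,x_{k-1}\}$. Hence

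$$|\mu(h)-\theta|\le2\sum_{i<k}\mu(x_i)\le2m^2/\ell.$$

Compare this chain with the process that starts in the same way, but makes only fresh draws after its first fresh draw. For $i\le k$, that process makes at least $i$ forced moves with probability $q^i$. Its expectation of $H^\circ$ is therefore $\psi_0+\sum_{i=1}^kq^i(\psi_i-\psi_{i-1})$.

The two processes can be coupled until a fresh draw lands in $\{x_0,\dots,x_{k-1}\}$. Under $Q_{\theta,x_{1:k}}$, this happens by time $N$ with probability at most $\sum_t\mathbb P(N\ge t)\,m/\ell\le mc/\ell$. Combining these estimates with the bias assumption, for $0\le k\le m$,

$$\Big|\psi_0+\sum_{i=1}^kq^i(\psi_i-\psi_{i-1})-\theta\Big|\le\ell^{-1/2}+\ell^{-0.3}+\frac{2m^2}\ell+\frac{2Bmc}\ell\le\epsilon:=2\ell^{-0.3}.$$

Comparing consecutive values of $k$ gives $|\psi_k-\psi_{k-1}|\le2\epsilon q^{-k}$. Thus $|\psi_m-\theta|\le3m\epsilon\ell^{0.1}$.

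For any sequence, distinct or not, $|\psi_m-\psi_0|\le2B\,\mathbb P(N\ge1)\le2\sqrt\ell$. This is because the event $\{N=0\}$, and the output on it, do not depend on the samples. Under $Q_\theta$, the states $x_0,y_1,\dots,y_m$ fail to be distinct with probability at most $m^2/\ell$. So for large $\ell$,

$$\mathbb E_{Q_\theta}\Big|\mathbb E_{Q_\theta}[H^\circ\mid y_{1:m}]-\theta\Big|\le3m\epsilon\ell^{0.1}+\frac{2m^2}{\sqrt\ell}\le\frac1{2m}.\tag{9}$$

**Step 2: A covariance inequality.** This step is a Bayesian variant of the sequential Cramér–Rao argument of Wolfowitz (1947). Under the uniform prior, the posterior mean is $\hat\theta_t=\frac1{t+2}\sum_{i=1}^th(y_i)$, and $\bar{\mathbb E}(\theta-\hat\theta_t)^2=\frac2{3(t+2)}$. Define

$$X_t=\sum_{i=1}^t\big(h(y_i)-\hat\theta_{i-1}\big).$$

This is a martingale for the filtration generated by the samples and the internal randomness of the estimator. Its increments have conditional variance at most $1$, and $|X_m|\le2m$. Moreover,

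$$\bar{\mathbb E}[\theta X_m]=\sum_{t=1}^m\bar{\mathbb E}(\theta-\hat\theta_{t-1})^2=\frac23\sum_{t=1}^m\frac1{t+1}\ge\frac12\ln m+1,$$

since $m$ is large when $\ell$ is. By (9), $\bar{\mathbb E}[H^\circ X_m]\ge\frac12\ln m$.

Finally, $H^\circ$ is determined at time $N$. Optional stopping and Cauchy–Schwarz give

$$\tfrac12\ln m\le\bar{\mathbb E}\big[H^\circ X_{\min\{N,m\}}\big]\le\big(\bar{\mathbb E}[H^2]\cdot\bar{\mathbb E}[\min\{N,m\}]\big)^{1/2}.\qquad∎$$
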